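# Optimal hyper-reduction of parametrized systems with monotone nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a componentwise monotone nonlinearity $g$ must be evaluated to solve $A(\xi)x+g(x)=b(\xi)$ when $x$ and $g(x)$ are close to a known space of dimension $d$. Let $\kappa$ bound the condition number of $A(\xi)$. We give a randomized method that reaches the best approximation error, up to a factor depending only on $\kappa$ and a tolerance $\varepsilon$, with $O(d\sqrt\kappa\log(1/\varepsilon))$ scalar evaluations. No smoothness or growth condition on $g$ is needed, and the count is independent of the size of the system. For $\kappa\le d^{\gamma}$ with $\gamma<2$, this count is optimal among all adaptive randomized algorithms, up to a factor $\log\kappa$. If one set of nodes must serve all nonlinearities, its optimal size is of order $d\min\{d,\kappa\}$, attained by a convex reduced problem. Cubature of the energy needs order $d^2$ nodes, even for $\kappa=3$. As an application, we compute low-rank approximations to the ensemble of solutions, quasi-optimal outside a prescribed fraction of the parameters, at a cost linear in the sum of its two dimensions.

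## 1. Introduction

Consider the family of nonlinear systems
$$A(\xi)x(\xi)+g(x(\xi))=b(\xi),\qquad \xi\in\{\xi_1,\dots,\xi_n\}\subset\mathbb R^p, \tag{1.1}$$
where $A(\xi)\in\mathbb R^{m\times m}$ is symmetric positive definite and $g(x)=(g_1(x_1),\dots,g_m(x_m))$ has monotone components. The solution matrix $X=[x(\xi_1),\dots,x(\xi_n)]$ is often close to a matrix of small rank $r$. For $g=0$, low-rank solvers exploit this to reduce the cost from order $mn$ to order $m+n$ [17].

Sutti and Vanzan [24] extended this approach to (1.1). They proved fast decay of the singular values of $X$ for holomorphic data, and minimized the associated energy over the manifold of rank-$r$ matrices. The nonlinear term is the bottleneck of their method. For cubic $g$, one evaluation of the energy costs $O((m+n)r^4)$, and for nonpolynomial $g$ no exact factorization is available. They observed that a CUR approximation of the energy need not be bounded from below, and left open how sampling techniques should treat general nonlinearities.

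Evaluating only a few components of $g$, called *nodes*, is known as hyper-reduction. One family of methods reconstructs $g(x)$ from samples, by empirical interpolation [1, 6] or by randomized and oversampled least squares [7, 21, 22]. The reconstruction error for a given vector is well understood, but the resulting reduced equation need not be monotone. A second family replaces the energy by a cubature rule [12, 16, 20] and thus retains the gradient structure. The a priori estimate of Pagliantini and Vismara [20] requires Lipschitz continuity and low-rank approximability of a reduced Jacobian. Chan [5] obtains entropy stability for conservation laws from cubature on products of basis functions. For recent methods for variational inequalities, see [11]. We are not aware of an error bound that is uniform over all monotone nonlinearities, or of matching upper and lower bounds on the number of evaluations.

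### 1.1. Contributions

Let $x$ and $g(x)$ be close to a space of dimension $d$, and let $\kappa$ bound the condition number of $A$.

The first and main contribution is the evaluation complexity of this problem. Theorem 3.1 gives a quasi-optimal method with $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. Each iteration evaluates $d$ random components of $g$ and costs $O(d^2)$ operations. Apart from one Cholesky factorization, this matches the standard cost bound for conjugate gradients on the reduced *linear* problem. The constants do not depend on $g$, which may describe an obstacle or a friction law. Theorem 4.3 shows that every algorithm needs
$$\Omega\Big(d\sqrt\kappa\,\Big(1+\frac{\log(1/\varepsilon)}{\log\kappa}\Big)\Big)$$
evaluations when $\kappa\le d^\gamma$, $\gamma<2$. The classical oracle bounds [19, 25] hide the quadratic part of the objective from the algorithm. They do not apply here, since $A$ is known and arithmetic is free.

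The second contribution concerns methods that fix their nodes in advance. Order $d\min\{d,\kappa\}$ nodes are necessary and sufficient (Theorems 5.2 and 5.3). The upper bound samples the duality gap, which yields a nonnegative, strongly convex functional. Sampling the energy itself requires order $d^2$ nodes, even if the rule is trained on all exact solutions (Theorem 5.4).

The third contribution is an algorithm for the whole matrix $X$ that needs no prior knowledge of the reduced space (Theorem 6.3).

### 1.2. Outline of the paper

Section 2 states the assumptions. Section 3 analyses the randomized method, and Section 4 proves its optimality. Section 5 treats fixed nodes. Section 6 returns to the solution matrix, and Section 7 lists what remains open.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The distances to a subspace in the Euclidean and $A$-norms are $\operatorname{dist}$ and $\operatorname{dist}_A$. The symbols $\preceq$, $\odot$, $M^+$ and $\mathbf 1$ denote the Loewner order, the Hadamard product, the pseudoinverse and the vector of ones.

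## 2. Problem formulation

We first fix a parameter value and omit it from the notation.

**Assumption 1** (Monotonicity). The matrix $A$ is symmetric with $A\succeq I$. Each $g_i=\partial G_i$ is the subdifferential of a proper, lower semicontinuous, convex function $G_i:\mathbb R\to\mathbb R\cup\{+\infty\}$.

The bound $A\succeq I$ is a normalization. The sum of a maximal monotone operator and a matrix with positive definite symmetric part has a single-valued, everywhere defined inverse [3]. Hence there is a unique pair $(x,y)$ with
$$Ax+y=b,\qquad y\in g(x). \tag{2.1}$$
Likewise, for $\lambda>0$ and $\tau\in\mathbb R$, the graph of $g_i$ contains exactly one point $(s,t)$ with $\lambda s+t=\tau$. We call the solution of this scalar equation an *evaluation*.

Let $E\subset\mathbb R^m$ have dimension $d$ and orthonormal basis $Q\in\mathbb R^{m\times d}$, with rows $Q_i^\top$. Set $A_E=Q^\top AQ$ and $b_E=Q^\top b$.

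**Assumption 2** (Conditioning). For some $\kappa\ge1$, one of the following holds:

- (a) $A_E\preceq\kappa I$;
- (b) every $g_i$ is a $\kappa$-Lipschitz function with $g_i(0)=0$.

Case (a) puts no further restriction on $g$, and case (b) puts none on $A$.

Let $P$ and $\Pi$ be the Euclidean and $A$-orthogonal projections onto $E$. Write $\Pi x=Qc^\star$ and $Py=Qz^\star$, and set
$$x_\perp=x-\Pi x,\qquad y_\perp=y-Py .$$
Multiplying (2.1) by $Q^\top$ gives
$$A_Ec^\star+z^\star=b_E. \tag{2.2}$$

**Remark 2.1.** The finite element problem of [24, §6.2] fits case (b). After symmetric scaling by the lumped mass matrix, the smallest eigenvalue of $A$ has a mesh-independent lower bound $\mu$. If the nodal values of the solutions are bounded by $M$, continuing the cubic linearly outside $[-M,M]$ does not change them. Thus $\kappa=\max\{1,3M^2/\mu\}$ is admissible on every such mesh.

## 3. A sampled splitting method

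Our method is a relaxed Douglas–Rachford iteration [18], with the parameter choice known to give a $\sqrt\kappa$ rate [13]. Its randomized versions in [9, 10] store one variable per component and must visit all components. We store only $d$ coefficients, and update them by sampled projections as in [14, 23].

**Algorithm 1.** Let $\varepsilon\in(0,1/2]$, $\lambda=\sqrt\kappa$, $k_0=\lceil32\lambda\log(1/\varepsilon)\rceil$ and $k_1=\lceil16\lambda\rceil$. Set $u_0=-b_E$ in case (a) and $u_0=0$ in case (b). For $k=0,\dots,k_0+k_1-1$:

1. Compute $c_k=(\lambda I+A_E)^{-1}(u_k+b_E)$ and $z_k=b_E-A_Ec_k$.
2. Draw $d$ independent indices $i_1,\dots,i_d$ with probabilities $\|Q_i\|^2/d$.
3. For each drawn $i$, find the point $(\hat x_i,\hat y_i)$ on the graph of $g_i$ with $\lambda\hat x_i+\hat y_i=Q_i^\top(\lambda c_k+z_k)$.
4. Set
$$u_{k+1}=u_k+\frac\lambda2\sum_{l=1}^d\frac{\hat x_{i_l}-Q_{i_l}^\top c_k}{\|Q_{i_l}\|^2}\,Q_{i_l}.$$

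Return $\tilde x=Q\bar c$ in factored form, where $\bar c$ is the average of $c_{k_0},\dots,c_{k_0+k_1-1}$.

**Theorem 3.1.** *Under Assumptions 1 and 2, Algorithm 1 uses $O(d\sqrt\kappa\log(1/\varepsilon))$ evaluations and satisfies*
$$\mathbb E\|x-\tilde x\|_A^2\le29\kappa\operatorname{dist}_A(x,E)^2+\frac{28}{\sqrt\kappa}\operatorname{dist}(y,E)^2+\varepsilon^2\varrho^2, \tag{3.1}$$
*where $\varrho^2=\|x\|_A^2$ in case (a) and $\varrho^2=b^\top x$ in case (b). Given $A_E$, $b_E$ and a sampling table, it needs $O(d^3+d^2\sqrt\kappa\log(1/\varepsilon))$ further operations.*

*Proof.* The costs are immediate. Let $u^\star=\lambda c^\star-z^\star$ and $\Psi_k=\|u_k-u^\star\|^2/(4\kappa)$. We condition on $u_k$ and define $(\hat x_i,\hat y_i)$ as in step 3 for all $i$, whether drawn or not. Put
$$e=Q(c_k-c^\star),\qquad f=QA_E(c_k-c^\star),\qquad w=\hat x-Qc_k,\qquad h=y-\hat y .$$
Steps 1 and 3, together with (2.2), give
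$$Q(u_k-u^\star)=\lambda e+f,\qquad \hat x-x=e+w-x_\perp,\qquad h=f+\lambda w+y_\perp .$$

The increment in step 4 has mean $\frac\lambda2Q^\top w$ and variance at most $\frac{\lambda^2}4\|w\|^2$. Its second moment is therefore at most $\frac{\lambda^2}2\|w\|^2$, and
$$\mathbb E[\Psi_{k+1}\mid u_k]\le\Psi_k+\frac{D}{8\lambda},\qquad D:=2\langle\lambda e+f,w\rangle+\lambda\|w\|^2. \tag{3.2}$$

We now show that monotonicity absorbs the sampling term $\lambda\|w\|^2$. Let $\theta=0$ in case (a) and $\theta=1/\kappa$ in case (b). In both cases $\langle h,\hat x-x\rangle\le-\theta\|h\|^2$. Since $\langle f,e\rangle=\|e\|_A^2$ and $y_\perp\perp e$, this reads
$$\langle\lambda e+f,w\rangle\le-Z_k^2-\langle y_\perp,w\rangle+\langle h,x_\perp\rangle,\qquad Z_k^2:=\|e\|_A^2+\lambda\|w\|^2+\theta\|h\|^2 .$$
Let $\nu_1=\lambda\|x_\perp\|$, $\nu_2=\lambda^{-1/2}\|y_\perp\|$ and $\nu^2=\nu_1^2+\nu_2^2$. It follows that
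$$D\le-Z_k^2+2\nu_2Z_k+2\nu_1\|h\|/\lambda .$$

In case (a) we have $\|f\|\le\lambda\|e\|_A$. Hence $\|h\|/\lambda\le\sqrt2Z_k+\nu_2$ and $\|\lambda e+f\|\le2\lambda\|e\|_A$. In case (b) we have $\|h\|/\lambda\le Z_k$, and $f=P(h-\lambda w)$ gives $\|\lambda e+f\|\le\sqrt3\lambda Z_k$. In both cases $\Psi_k\le Z_k^2$ and
$$D\le-Z_k^2+2\sqrt3\,\nu Z_k+\nu^2\le-\tfrac12Z_k^2+7\nu^2 .$$
Substitution into (3.2) yields
$$\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k-\frac1{16\lambda}\big(\mathbb EZ_k^2-14\nu^2\big). \tag{3.3}$$

Using $\Psi_k\le Z_k^2$ in (3.3), we obtain $\mathbb E\Psi_{k_0}\le\varepsilon^2\Psi_0+14\nu^2$. Summing (3.3) over the last $k_1$ iterations and using convexity,
$$\mathbb E\|\tilde x-\Pi x\|_A^2\le\frac1{k_1}\sum_{k=k_0}^{k_0+k_1-1}\mathbb EZ_k^2\le\frac{16\lambda}{k_1}\mathbb E\Psi_{k_0}+14\nu^2\le\varepsilon^2\Psi_0+28\nu^2 .$$

In case (a), $c_0=0$ and so $\Psi_0\le\|\Pi x\|_A^2\le\varrho^2$. In case (b), $\|y\|^2\le\kappa\,x^\top y$ and so $\Psi_0\le\frac12(\|x\|_A^2+x^\top y)\le\varrho^2$. The claim follows from $\|x-\tilde x\|_A^2=\|x_\perp\|_A^2+\|\tilde x-\Pi x\|_A^2$ and $\|x_\perp\|\le\|x_\perp\|_A$. ∎

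## 4. A lower bound for arbitrary algorithms

In this section the algorithm knows $A$, $b$ and $E$, and is promised that $x,y\in E$. We allow it a stronger oracle than above. A *query* consists of an index $i$ and a line $a_1s+a_2t=\tau$, with $a_1,a_2\ge0$ not both zero. The answer is the point where this line meets the graph of $g_i$, together with the value and all derivatives of $G_i$ there. This covers evaluations of $G_i$, $g_i$, $g_i'$, $g_i^{-1}$ and all resolvents.

We construct the hard matrices by prescribing their action on a subspace.

**Lemma 4.1.** *Let $V,U$ be matrices of the same size such that $M=V^\top U$ is symmetric positive definite, $V^\top V\preceq aM$ and $U^\top U\preceq a'M$. Then there is a symmetric $A$ with $AV=U$ and $(3a)^{-1}I\preceq A\preceq2a'I$.*

*Proof.* Take $A=UM^{-1}U^\top+a'(I-VV^+)$. Then $AV=U$, and $\|UM^{-1/2}\|^2\le a'$ gives the upper bound. For $v=Vc+w$ with $V^\top w=0$,
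$$v^\top Av=\|M^{1/2}c+M^{-1/2}U^\top w\|^2+a'\|w\|^2 .$$
Thus $c^\top Mc\le2v^\top Av$, and $\|v\|^2\le(2a+1/a')\,v^\top Av$. Finally, $aa'\ge1$ by the Cauchy–Schwarz inequality. ∎

The next proposition is the core of the argument. It provides many more candidate solutions than the dimension, such that at each node all but one of them lie on a common increasing curve.

**Proposition 4.2.** *For every integer $k\ge2$ there is $C\ge1$ with the following property. For each integer $q\ge C$, there are a symmetric positive definite $A$ and vectors $x^\alpha$ and $y^\alpha=-Ax^\alpha$, indexed by an alphabet $\mathcal A$ of $N=q^{2k-1}$ letters, such that:*

1. *The condition number of $A$ is at most $Cq^{2k-2}$, and all $x^\alpha,y^\alpha$ lie in a space of dimension at most $Cq^k$.*
2. *The norms $\|x^\alpha\|_A$, $\|x^\alpha\|_\infty$ and $\|y^\alpha\|_\infty$ are at most $C$, and $\|x^\alpha-x^\beta\|_A\ge1$ for $\alpha\ne\beta$.*
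3. *Each node $i$ has a letter $o_i$ such that, for distinct $\alpha,\beta\ne o_i$, the numbers $x_i^\alpha-x_i^\beta$ and $y_i^\alpha-y_i^\beta$ have the same sign and modulus at least $q^{-C}$.*

*Proof.* All constants depend only on $k$. Let $\ell=2k-1$ and $\mathcal A=\{1,\dots,q\}^{\mathbb Z_\ell}$. Consider functions $\mu:\mathcal A\to\mathbb R$ with zero sum. For a cyclic interval $I\subset\mathbb Z_\ell$, let $\mu_I$ be the marginal obtained by summing over the coordinates outside $I$. In particular, $\mu_\emptyset=0$. Define
$$F_t(\mu,\mu')=\sum_{|I|=t}\langle\mu_I,\mu'_I\rangle,\qquad|\mu|^2=\sum_{t=1}^kF_t(\mu,\mu).$$
We identify $\mu$ and $\mu'$ if $|\mu-\mu'|=0$, which leaves a space of dimension at most $\ell q^k$.

*Step 1: the nodes.* Put $\gamma_t=\binom{k-t+2}2$. We define vectors $v(\mu)$ and $u(\mu)$, with two kinds of nodes.

A node of the first kind is a pair $(I,a)$, where $2\le|I|\le k$ and $a\in\{1,\dots,q\}^I$. Let $I'$ and $I''$ be $I$ without its first and its last element, respectively. Restricting $a$ as needed, set
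$$v=\mu_I(a),\qquad u=\gamma_{|I|}\big(\mu_I(a)-\mu_{I'}(a)-\mu_{I''}(a)+\mu_{I'\cap I''}(a)\big).$$

A node of the second kind is a pair $(j,\beta)\in\mathbb Z_\ell\times\mathcal A$, and there
$$v=\mu_{[j,\,j+k-1]}(\beta),\qquad u=\gamma_1\,\mu_{[j-k+1,\,j]}(\beta).$$
These two intervals cover $\mathbb Z_\ell$ and meet only in $j$. Summing over all nodes therefore gives
$$\langle v(\mu),u(\mu')\rangle=\gamma_1F_1+\sum_{t=2}^k\gamma_t(F_t-2F_{t-1}+F_{t-2})=\sum_{t=1}^kF_t, \tag{4.1}$$
because $F_0=0$, $\gamma_{k+1}=\gamma_{k+2}=0$ and $\gamma_t-2\gamma_{t+1}+\gamma_{t+2}=1$.

Each entry of a marginal on a nonempty interval occurs at $O(q^{k-1})$ nodes. Hence, for some $C_0\ge1$,
$$\|v(\mu)\|^2+\|u(\mu)\|^2\le C_0q^{k-1}|\mu|^2 .$$
Since every marginal has zero sum, $v(\mu)$ and $u(\mu)$ are orthogonal to $\mathbf 1$.

*Step 2: complementarity.* Let $\mu^\alpha$ be the indicator of $\alpha$ minus $1/N$. Up to additive constants independent of $\alpha$, the entries of $v(\mu^\alpha)$ and $u(\mu^\alpha)$ are as follows.

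- At $(I,a)$, $v$ indicates that $\alpha$ agrees with $a$ on $I$. The entry $u/\gamma_{|I|}$ indicates that they agree in the interior of $I$ and differ at both endpoints.
- At $(j,\beta)$, $v$ and $u/\gamma_1$ indicate that $\alpha$ agrees with $\beta$ on the respective interval.

Set $o_i=\beta$ for $i=(j,\beta)$, and choose $o_i$ arbitrarily at the other nodes. For $\alpha\neq o_i$, the two values above are nonnegative integers with product zero. Consequently, for two letters other than $o_i$, the differences $\Delta v_i$ and $\Delta u_i$ are integers with $\Delta v_i\,\Delta u_i\le0$.

*Step 3: strict ordering.* The linear functional
$$\sigma(\mu)=\sum_{j=0}^{\ell-1}q^j\sum_{a=1}^qa\,\mu_{\{j\}}(a)$$
satisfies $1\le|\sigma(\mu^\alpha)-\sigma(\mu^\beta)|\le N-1$ for $\alpha\ne\beta$. Let $\theta=(4C_0q^{k-1})^{-1}$. Choose $\eta=q^{-C_1}$ such that $\eta N\le\theta$ and $\eta^2\|\mathbf 1\|^2\sigma(\mu)^2\le|\mu|^2/4$ for all $\mu$. Define
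$$x(\mu)=v-\theta u+\eta\sigma\mathbf 1,\qquad y(\mu)=-u+\theta v+\eta\sigma\mathbf 1,$$
and let $x^\alpha=x(\mu^\alpha)$, $y^\alpha=y(\mu^\alpha)$.

Take two distinct letters other than $o_i$, ordered so that $\Delta v_i\ge0\ge\Delta u_i$. If one of these differences is nonzero, then $\Delta x_i,\Delta y_i\ge\theta-\eta(N-1)\ge\eta$. Otherwise $\Delta x_i=\Delta y_i=\eta\Delta\sigma$. This proves property 3.

*Step 4: the matrix.* By (4.1) and the orthogonality to $\mathbf 1$,
$$-\langle x(\mu),y(\mu')\rangle=(1+\theta^2)\sum_{t=1}^kF_t-\theta\langle v,v'\rangle-\theta\langle u,u'\rangle-\eta^2\|\mathbf 1\|^2\sigma\sigma',$$
where primes refer to $\mu'$. This form is symmetric, and on the diagonal it lies between $\frac12|\mu|^2$ and $2|\mu|^2$. Lemma 4.1, with $a,a'=O(q^{k-1})$, gives a matrix $A$ with $Ax(\mu)=-y(\mu)$ and property 1. Property 2 follows from $|\mu^\alpha|^2\le k\ell$, from $|\mu^\alpha-\mu^\beta|^2\ge2$, and from the formulas for the entries. ∎

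**Theorem 4.3.** *For every $\gamma\in(0,2)$ there is $c>0$ such that the following holds whenever $1/c\le\kappa\le d^\gamma$ and $0<\varepsilon\le c$. There are a matrix $I\preceq A\preceq\kappa I$ and a space $E$ of dimension at most $d$ with this property. Suppose that an adaptive randomized algorithm makes at most $T$ queries and achieves*
$$\mathbb E\|x-\tilde x\|_A^2\le\varepsilon^2\|x\|_A^2$$
*for $b=0$ and all smooth increasing bijections $g_i$ for which $x,y\in E$. Then*
$$T\ge c\,d\sqrt\kappa\,\Big(1+\frac{\log(1/\varepsilon)}{\log\kappa}\Big).$$

*Proof.* Choose $k$ with $2-2/k\ge\gamma$, and let $q$ be the largest integer with $C^2q^{2k-2}\le\kappa$. For small $c$ we have $q\ge C$ and $N\ge96$. Moreover, $Cq^k\le d$.

Take the direct sum of $J=\lfloor d/(Cq^k)\rfloor$ copies of the matrix and space in Proposition 4.2. Then $JN=\Omega(d\sqrt\kappa)$. Multiplying $A$ and $g$ by a common constant will achieve $I\preceq A\preceq\kappa I$ and changes neither queries nor relative errors, so we omit this scaling.

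Set $R=20C$ and $\rho=q^{-C}/(3R)$. Let $L$ be the largest integer with $\rho^{L-1}>12C\varepsilon$. For small $c$ we have $L\ge1$ and $L=\Omega(1+\log(1/\varepsilon)/\log\kappa)$. It suffices to prove $T>JLN/64$.

*Step 1: the nonlinearities.* Each block receives a secret word $\mathbf a\in\mathcal A^L$. For a word $w=\beta_0\cdots\beta_{l-1}$, define
$$x^w=\sum_{t<l}\rho^tx^{\beta_t},\qquad y^w=-Ax^w,\qquad \mathcal B_i(w)=(x_i^w,y_i^w)+\rho^lR\,[-1,1]^2 .$$
The children $\mathcal B_i(w\beta)$ lie in the concentric square whose side is one tenth that of $\mathcal B_i(w)$. By property 3, the children with $\beta\ne o_i$ form a chain, each lying strictly above and to the right of its predecessor.

We define recursively an increasing curve from the lower left to the upper right corner of $\mathcal B_i(w)$.

- If $|w|=L$, it is the diagonal.
- If $|w|<L$ and $wo_i$ is a prefix of $\mathbf a$, it passes through the single child $\mathcal B_i(wo_i)$.
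- Otherwise it passes through all children with $\beta\ne o_i$, in their order.

The selected children are joined to each other and to the two corners by smooth arcs of positive slope, with slope one near their endpoints. We bend the first and last arcs so that the curve bisects the area of $\mathcal B_i(w)$. This is possible: after rescaling the square to $[-1,1]^2$, the middle part has integral of modulus at most $0.02$, while the outer arcs can have any integrals in $(-0.9,-0.11)$ and $(0.11,0.9)$. Since the children are bisected too, the arcs can be chosen to depend only on $i$, $w$, and whether $wo_i$ is a prefix of $\mathbf a$.

The curve of the empty word, continued with slope one, is the graph of a smooth increasing bijection $g_i$. We normalize $G_i(-R)=0$. The graph passes through the square of every prefix of $\mathbf a$, and hence through $(x_i^{\mathbf a},y_i^{\mathbf a})$. The solution in this block is therefore $x^{\mathbf a}$, and $x,y\in E$.

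*Step 2: reduction to guessing.* In each block we keep track of a known prefix $\pi$ of the secret word, initially empty. A *test* asks whether the next letter equals a given letter, and a positive answer extends $\pi$.

A query at node $i$ can be answered by descending through the squares. In $\mathcal B_i(w)$, knowing whether $wo_i$ is a prefix of $\mathbf a$ determines either the answer or the child that contains it. This includes the value of $G_i$, because every square passed on the left is bisected.

No test is needed unless the descent reaches $w=\pi$. There we test $o_i$. If the answer is negative and the descent enters the child $w\beta$, we also test $\beta$. If both answers are negative, the descent has left the secret word and needs no further tests. Each query thus costs at most two tests, plus two for every extension of $\pi$.

After the last query, we decode in each block the word $w\in\mathcal A^L$ for which $x^w$ is nearest to the output in the $A$-norm, and test its remaining letters. The total number of tests is at most $2T+3JL$. A correctly decoded word is completely revealed.

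*Step 3: counting.* Draw all $JL$ letters independently and uniformly, and suppose that $T\le JLN/64$. Consider one position, and condition on the other letters and on the randomness of the algorithm. Until the first success, the tests at this position follow a fixed sequence. The letter is therefore found within $N/4$ tests with probability at most $1/4$.

At most $4(2T+3JL)/N\le JL/4$ positions receive more than $N/4$ tests. So at most $JL/2$ letters are revealed in expectation, and at least $J/2$ blocks are decoded incorrectly in expectation.

By property 2, distinct words of length $L$ satisfy
$$\|x^w-x^{w'}\|_A\ge\rho^{L-1}\Big(1-\frac{2C\rho}{1-\rho}\Big)\ge\tfrac12\rho^{L-1}.$$
The average squared error is thus at least $J\rho^{2L-2}/32$. On the other hand, $\|x\|_A^2\le4C^2J$ for every instance. This forces $12C\varepsilon\ge\rho^{L-1}$, contrary to the choice of $L$. ∎

**Remark 4.1.** On these instances the first two terms of (3.1) vanish. Hence Algorithm 1 is optimal up to a constant when $\varepsilon$ or $\kappa$ is fixed, and up to a factor $\log\kappa$ in general.

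## 5. Reduced systems with fixed nodes

Classical hyper-reduction selects its nodes once and uses them in every iteration. This section determines the cost of that restriction. Throughout, Assumptions 1 and 2(a) hold.

### 5.1. A convex reduced problem

We use the theorem of Batson, Spielman and Srivastava [2]. For a subspace of $\mathbb R^m$ of dimension $d'$ and $\eta\in(0,1)$, it provides weights $\omega\ge0$ with $O(d'/\eta^2)$ nonzero entries such that $|\sum_i\omega_iv_i^2-\|v\|^2|\le\eta\|v\|^2$ on that subspace. Write $\Omega=\operatorname{diag}(\omega)$.

**Lemma 5.1.** *There are random weights $\omega\ge0$, depending only on $E$ and $\kappa$, with $O(\kappa d)$ nonzero entries, such that $\mathbb E\omega_i\le2$ for all $i$ and*
$$\|Q^\top\Omega Q-I\|\le\frac1{4\sqrt\kappa}. \tag{5.1}$$
*There are also such weights with at most $d(d+1)/2$ nonzero entries and $Q^\top\Omega Q=I$.*

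*Proof.* Discard the zero rows of $Q$. The weights that satisfy (5.1) and the first sparsity bound form a compact set. For any vector $h\ge0$, apply [2] to the span of $E$ and the entrywise square root of $h$. This gives a member of the set with $h^\top\omega\le2h^\top\mathbf 1$. By the separation theorem, the convex hull of the set meets $\{\omega\le2\cdot\mathbf 1\}$, which proves the first claim.

For the second, write $\mathbf 1$ as a convex combination of vertices of the bounded polytope $\{\omega\ge0:Q^\top\Omega Q=I\}$. This polytope has $d(d+1)/2$ equality constraints, so each vertex has at most that many nonzero entries. ∎

Let $Sv=(\sqrt{\omega_i}\,v_i)_{\omega_i>0}$ and $R=SQ$. Define
$$\hat A=RA_ER^++I-RR^+,\qquad\hat b=Rb_E,\qquad\hat G(v)=\sum_{\omega_i>0}\omega_iG_i(v_i/\sqrt{\omega_i}).$$
The transfer of $A_E$ to the nodes resembles the construction in [5, §4.1]. The term $I-RR^+$ lets the nodal values leave the reduced space, which may contain no feasible point when $g$ encodes constraints. Following the principle of Brezis and Ekeland [4], we minimize the duality gap
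$$\mathcal J(v)=\hat G(v)+\hat G^*(\hat b-\hat Av)-v^\top(\hat b-\hat Av),$$
where $\hat G^*$ is the convex conjugate.

**Theorem 5.2.** *For the weights of Lemma 5.1, $\mathcal J$ is nonnegative and strongly convex, with minimum zero. If $\hat x$ is its minimizer and $\tilde x=QR^+\hat x$, then*
$$\mathbb E\|x-\tilde x\|_A^2\le13\kappa\operatorname{dist}_A(x,E)^2+12\operatorname{dist}(y,E)^2 .$$
*For every realization of the weights, $\tilde x=x$ whenever $x,y\in E$.*

*Proof.* For $e=Rc+w$ with $R^\top w=0$, put $Z^2=c^\top A_Ec+\|w\|^2$. Since $\hat Ae=RA_Ec+w$, the bound (5.1) and $I\preceq A_E\preceq\kappa I$ give
$$\langle\hat Ae,e\rangle\ge\tfrac34Z^2,\qquad\|e\|^2\le\tfrac54Z^2,\qquad\|\hat Ae\|^2\le\tfrac54\kappa Z^2. \tag{5.2}$$
Thus $\mathcal J$ is strongly convex, and $\hat A\hat x+\partial\hat G(\hat x)\ni\hat b$ has a unique solution. By the Fenchel–Young inequality, $\mathcal J\ge0$, with equality exactly at this solution.

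Now take $e=\hat x-S\Pi x$. By (2.2), $\hat b-\hat A\hat x=SPy-\hat Ae$. Since $Sy\in\partial\hat G(Sx)$, monotonicity gives
$$\langle\hat Ae+Sy_\perp,\;e-Sx_\perp\rangle\le0 .$$
Let $\nu^2=\kappa\|Sx_\perp\|^2+\|Sy_\perp\|^2$. With (5.2) we obtain $\frac34Z^2\le\sqrt{5/2}\,Z\nu+\frac12\nu^2$, and so $Z^2\le6\nu^2$. Finally,
$$\|x-\tilde x\|_A^2\le\|x_\perp\|_A^2+Z^2,\qquad \mathbb E\nu^2\le2\kappa\|x_\perp\|^2+2\|y_\perp\|^2 .$$
Both claims follow. ∎

### 5.2. Optimality of the number of nodes

Theorem 5.2 uses $O(d\min\{d,\kappa\})$ nodes. With substantially fewer, the sampled components do not determine the solution, whatever is computed from them.

**Theorem 5.3.** *There is $c>0$ such that, for all $d,\kappa\ge1/c$, there are $I\preceq A\preceq\kappa I$ and a space $E$ of dimension at most $d$ with the following property. For every set $\mathcal S$ of at most $c\,d\min\{d,\kappa\}$ nodes, there are two nonlinearities satisfying Assumption 1 that coincide on $\mathcal S$ and give different solutions for $b=0$, both with $x,y\in E$.*

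*Proof.* For $s,z\in\mathbb R^k$, let $\sigma=\sum_as_a$ and $\bar z=k^{-1}\sum_jz_j$. Define vectors $v,u$ on $k^2+k$ nodes by
$$v_{aj}=s_a,\quad u_{aj}=s_a+\sigma-4z_j+\tfrac72\bar z,\qquad v_j=z_j,\quad u_j=\tfrac12(z_j-\sigma).$$
The bilinear form
$$\langle v,u'\rangle=k\langle s,s'\rangle+k\sigma\sigma'-\tfrac k2(\sigma\bar z'+\sigma'\bar z)+\tfrac12\langle z,z'\rangle$$
is symmetric, and $\langle v,u\rangle\ge k\|s\|^2+\frac16(k\sigma^2+\|z\|^2)$. Hence $\|v\|^2\le6\langle v,u\rangle$ and $\|u\|^2=O(k)\langle v,u\rangle$. Lemma 4.1 provides $A$ with $Av=u$ and condition number at most $Ck$. All vectors $v,u$ lie in a space of dimension at most $4k$.

Take $k=\lfloor\min\{d/4,\kappa/C\}\rfloor$ and the direct sum of $J=\lfloor d/(4k)\rfloor$ copies. If $|\mathcal S|\le Jk^2/2$, then some block has a row $a$ for which $\mathcal S_a=\{j:(a,j)\in\mathcal S\}$ has at most $k/2$ elements. In that block, let $s$ be the $a$-th unit vector and let $z$ be the indicator of $\mathcal S_a$. Set the other blocks to zero.

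At the sampled nodes of row $a$ we have $v=1$ and $u\le-1/4$. In the other rows $v=0$, and at the nodes $j$ we have $v_ju_j=0$. Thus $v_iu_i\le0$ on $\mathcal S$.

For $i\in\mathcal S$, let the graph of $g_i$ be a line of slope in $[0,\infty]$ through $(0,0)$ and $(v_i,-u_i)$. Outside $\mathcal S$, take either $g_i\equiv0$ throughout or $g_i\equiv-u_i$ throughout. The two solutions are $0$ and $v\neq0$. A common rescaling of $A$ and $g$ completes the proof. ∎

This does not conflict with Theorem 3.1, where the nodes are drawn after $g$ is fixed and $\varepsilon$ is positive.

### 5.3. Cubature of the energy

For the second rule of Lemma 5.1, $\hat A$ is symmetric. Then $\hat x$ minimizes $\frac12v^\top\hat Av-\hat b^\top v+\hat G(v)$, an energy of the form used in [24] with at most $d(d+1)/2$ nodes. We show that this number is optimal within a factor of two.

Suppose that $A$ is constant and $b$ is affine in $\xi$. An *energy model* is a functional
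$$c\mapsto\tfrac12c^\top\hat Ac-\hat b(\xi)^\top c+\sum_i\omega_iG_i((Vc)_i) \tag{5.3}$$
that has a unique stationary point $c_j$ for each $\xi_j$. Its output is $\tilde X=V[c_1,\dots,c_n]$. Here $V$ is any matrix with $m$ rows, $\hat A$ is symmetric, $\hat b$ is affine, and the weights are real. All of them may depend on $g$ and $X$. This covers the cubature approximations of [12, 16, 20], but not the state-dependent weights of [15].

**Theorem 5.4.** *Let $k\ge2$, $d=2k-1$ and $n>2d$. There is a system (1.1) with $m=k^2$, $p=1$, a constant matrix $I\preceq A\preceq3I$, linear $b$, and real analytic $g_i$ with $\frac12\le g_i'\le2$, such that:*

1. *all $x(\xi)$ and $y(\xi)$ lie in one space of dimension $d$;*
2. *every energy model with at least one zero weight satisfies $n^{-1/2}\|X-\tilde X\|_{\mathrm F}\ge(600d^3)^{-1}$.*

*Proof.* Arrange the nodes in a $k\times k$ grid. Let $E_0$ consist of the constants, and let $E_1$ and $E_2$ consist of the zero-mean functions of the first and second index. Let $P_1,P_2$ be the projections onto $E_1,E_2$, and set $A=I+P_1+2P_2$. Let $Q=[\phi_1,\dots,\phi_d]$ collect orthonormal bases of the three spaces.

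With $\delta=1/(30d^2)$, define
$$x(\xi)=\xi\mathbf 1+\delta\sum_{l=1}^d\cos(\pi l\xi)\phi_l,\qquad b(\xi)=2\xi\mathbf 1,\qquad y=b-Ax .$$
All components of $x'$ and $y'$ lie in $[2/3,4/3]$. Thus $g_i=y_i\circ x_i^{-1}$ has the stated properties, and $x$ solves (1.1).

Take $\xi_j=-1+(2j-1)/n$, and define $F\in\mathbb R^{n\times d}$ by $F_{jl}=\frac2{n\delta}\cos(\pi l\xi_j)$. By symmetry and discrete orthogonality, $F$ annihilates samples of affine functions, and
$$XF=Q,\qquad g(X)F=-AQ,\qquad\|F\|=\delta^{-1}\sqrt{2/n}.$$
Let $t=\|F\|\,\|X-\tilde X\|_{\mathrm F}$. It suffices to prove $t\ge1/(14k)$, so assume $t<1$. If $\omega=0$, uniqueness forces $\hat A$ to be invertible. Then $\tilde XF=0$ and $t\ge\|Q\|_{\mathrm F}$, which is excluded. We may therefore scale (5.3) so that $\|\omega\|_\infty=1$.

With $W=[c_1,\dots,c_n]F$, the stationarity equations give
$$(\tilde XF)^\top\Omega\,g(\tilde X)F=-W^\top\hat AW,$$
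which is symmetric. Since $g$ is 2-Lipschitz, the left side is within $5t+2t^2$ of $-H$ in the Frobenius norm, where $H=Q^\top\Omega AQ$. Hence $\|H-H^\top\|_{\mathrm F}\le14t$.

If $\phi_l$ and $\phi_{l'}$ belong to different spaces $E_i$, then $|(H-H^\top)_{ll'}|\ge|\langle\omega,\phi_l\odot\phi_{l'}\rangle|$. Over all such unordered pairs, the vectors $k\,\phi_l\odot\phi_{l'}$ form an orthonormal basis of $\mathbf 1^\perp$. Since $\omega$ has an entry $0$ and an entry $\pm1$,
$$\|H-H^\top\|_{\mathrm F}^2\ge2k^{-2}\operatorname{dist}(\omega,E_0)^2\ge k^{-2}.$$
Thus $t\ge1/(14k)$. ∎

Theorem 5.2 solves the same system exactly with $O(d)$ nodes.

## 6. Low-rank approximation of the solution matrix

We now construct $E$. Write $x_j=x(\xi_j)$, $y_j=y(\xi_j)$ and $Y=[y_1,\dots,y_n]$. Let Assumption 1 hold for every $\xi_j$.

**Assumption 3** (Affine structure). We have $A(\xi)=\bar A_0+\sum_{k=1}^p\xi_k\bar A_k$, and $[b(\xi_1),\dots,b(\xi_n)]$ is given in factored form with rank $r_B$. There is a symmetric $K$ with $I\preceq K\preceq A(\xi_j)\preceq\chi K$ for all $j$. The matrices $K$ and $\bar A_k$ have $O(m)$ nonzero entries.

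As in [24], let $m_j>0$ be weights with sum one, and set $\|Z\|_{\mathcal P}^2=\sum_jm_j\|z_j\|_K^2$. Let $\tau$ be the best rank-$r$ error of $X$ in this norm. Put $r'=(p+1)r+r_B$, and let $\tau'$ be the best rank-$r'$ error of $Y$ in the same norm with $K$ replaced by $I$.

Applying $g$ to a matrix of rank $r$ can produce full rank. At the solution, the equation limits this growth.

**Proposition 6.1.** *If $K=I$, then $\tau'\le\chi\tau$. In general, $\tau'^2\le\chi\tau\|Y\|_{\mathcal P}$.*

*Proof.* Let $x_j^r$ be the columns of a best approximation of $X$. The matrix $Z$ with columns $z_j=b(\xi_j)-A(\xi_j)x_j^r$ has rank at most $r'$, and $\|y_j-z_j\|_{K^{-1}}\le\chi\|x_j-x_j^r\|_K$. This proves the first claim. For $t>0$, the identity
$$Y-(I+tK)^{-1}Z=tK(I+tK)^{-1}Y+(I+tK)^{-1}(Y-Z)$$
gives $\tau'\le\frac{\sqrt t}2\|Y\|_{\mathcal P}+\frac1{2\sqrt t}\chi\tau$. Optimizing over $t$ proves the second. ∎

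The next lemma is a leave-one-out form of the ridge leverage score argument in [8].

**Lemma 6.2.** *Let $z_0,\dots,z_N$ be independent, identically distributed vectors whose mean squared distance to some $r$-dimensional space is $\tau^2$. Let $V$ be spanned by the $2r$ leading left singular vectors of $[z_1,\dots,z_N]$, or by all of them if there are fewer. There is an event $\mathcal G$ of probability at least $1-4r/(N+1)$ such that $\mathbb E[\operatorname{dist}(z_0,V)^2\,1_{\mathcal G}]\le8\tau^2$.*

*Proof.* Let $H=\sum_{i=0}^Nz_iz_i^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $t=r^{-1}\sum_{l>r}\lambda_l$ and $\ell_i=z_i^\top(H+tI)^+z_i$. Then $\mathbb Et\le(N+1)\tau^2/r$ and $\sum_i\ell_i\le2r$. By exchangeability, $\mathcal G=\{\ell_0\le1/2\}$ has the stated probability, and $\mathbb E[t\ell_0]\le2\tau^2$.

Let $H_0=H-z_0z_0^\top$. Its eigenvalues beyond the first $2r$ are at most $t$. If $t>0$, the Sherman–Morrison formula gives, on $\mathcal G$,
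$$\operatorname{dist}(z_0,V)^2\le2t\,z_0^\top(H_0+tI)^{-1}z_0=\frac{2t\ell_0}{1-\ell_0}\le4t\ell_0 .$$
If $t=0$, then $\ell_0<1$ implies $z_0\in\operatorname{range}H_0\subset V$. ∎

**Algorithm 2.** Given $r$, $\delta\in(0,1)$ and $\varepsilon$:

1. Draw $N=\lceil8r'/\delta\rceil$ independent indices with probabilities $m_j$, and solve these systems in full.
2. Let $V$ be the leading $2r$-dimensional singular space of the sampled $x_j$ in the $K$-inner product. Let $V'$ be the leading $2r'$-dimensional singular space of the sampled $y_j$. Set $E=V+V'$.
3. For each $j$, run Algorithm 1, and let $\tilde x_j$ be the $K$-orthogonal projection of its output onto $V$.

**Theorem 6.3.** *Let Assumptions 1 and 3 hold. Suppose that $A(\xi_j)\preceq\kappa I$ for all $j$, or that Assumption 2(b) holds. Algorithm 2 returns a factored matrix of rank at most $2r$. Besides the $N$ full solves, it uses $O(nr'\sqrt\kappa\log(1/\varepsilon))$ evaluations and*
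$$O\big((m+N)N^2+mp\,r'^2+nr'^2(r'+\sqrt\kappa\log(1/\varepsilon))\big)$$
*operations. There is a random set $\mathcal B$ of columns with $\mathbb E\sum_{j\in\mathcal B}m_j\le\delta$ such that*
$$\mathbb E\sum_{j\notin\mathcal B}m_j\|x_j-\tilde x_j\|_K^2\le240\kappa\chi\tau^2+\frac{224}{\sqrt\kappa}\tau'^2+\varepsilon^2\sum_jm_j\varrho_j^2, \tag{6.1}$$
*where $\varrho_j$ is as in Theorem 3.1.*

*Proof.* Apply Lemma 6.2 to the vectors $x_j$ and $y_j$, with $z_0$ given by one more independent index. Let $\mathcal B$ contain the values of this index for which one of the two events fails. Its expected weight is at most $4(r+r')/(N+1)\le\delta$.

Condition on step 1 and apply (3.1), using $\operatorname{dist}_{A(\xi_j)}(x_j,E)^2\le\chi\operatorname{dist}_K(x_j,V)^2$. The final projection adds at most $\operatorname{dist}_K(x_j,V)^2$ to the squared error. Summation over $j\notin\mathcal B$ gives (6.1).

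The costs follow from $\dim E\le4r'$, once the matrices $Q^\top\bar A_kQ$, the reduced factor of the right-hand side and the projection have been precomputed. ∎

If $A(\xi_j)\preceq\kappa I$, we may take $K=I$ and $\chi=\kappa$. The first two terms of (6.1) are then at most $(22\kappa\tau)^2$, for every monotone $g$. In case (b), the constants do not involve $\|A(\xi_j)\|$.

**Remark 6.1.** An exceptional set cannot be avoided for general $g$. Take $A=I$, $g_i(t)=t$ and $b(\xi)=2\xi\mathbf 1$, with distinct scalars $\xi_j$. Then $X$ has rank one. Changing one $g_i$ near one $\xi_j$ alters a single entry of $X$, so the rank stays at most two. An evaluation detects at most one of these $mn$ changes. A bound on all columns in terms of the best rank-two error, with arbitrarily small tolerance, therefore requires $\Omega(mn)$ evaluations.

## 7. Conclusions

A monotone componentwise nonlinearity can be treated in low-rank format without any regularity assumption. The cost depends on how it is sampled. Fresh random nodes need about $d\sqrt\kappa\log(1/\varepsilon)$ evaluations in total, a fixed set needs order $d\min\{d,\kappa\}$ nodes, and cubature of the energy needs order $d^2$ nodes.

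Several questions remain. A factor $\log\kappa$ separates Theorems 3.1 and 4.3 at high accuracy. Theorems 4.3 and 5.3 concern a single system with $g$ as a black box, and leave room for savings from a specific formula for $g$ or from reuse across parameters. Finally, our algorithms fix the column space after a few full solves, and we have not tested them numerically. It would be of interest to update this space by Riemannian steps on the sampled duality gap.
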